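# Kronecker sum covariance models with an unknown trace

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe a single $n\times m$ matrix $X=Z_1A^{1/2}+B^{1/2}Z_2$, where $Z_1,Z_2$ have independent subgaussian entries. Its covariance $A\oplus B$ is unchanged when a multiple of the identity is moved from $B$ to $A$. Existing estimators of $\Theta=A^{-1}$ in this model therefore take $\mathrm{tr}(A)$ as known. We show that this assumption can be dropped when the entries are not Gaussian and $A$ is not close to diagonal. The law of the entries may be unknown, and $B$ may be any bounded covariance matrix.

For a graph of bounded degree, and i.i.d. entries with a cumulant $\kappa\neq0$ of some order at least five, we estimate $\mathrm{tr}(A)/m$ in polynomial time with error of order $|\kappa|^{-1}\{(nm)^{-1/2}+\log(mn)/n\}$. The first term is optimal, and $\Theta$ is recovered at the rate available with a known trace. A single non-Gaussian column already suffices, and we find the exact order of non-Gaussianity that it needs. If $X$ is far from square, no sparsity is required.

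## 1 Introduction

Spatio-temporal recordings often carry measurement errors that are correlated across observations and cannot be replicated. Rudelson and Zhou [20] and Zhou, Park and Shedden [25] model such data as
$$X=Z_1A^{1/2}+B^{1/2}Z_2\in\mathbb R^{n\times m}.\tag{1}$$
The first term is the signal and the second is the noise. Here $A\succ0$, $B\succeq0$, and both square roots are symmetric. The entries of $Z_1,Z_2$ are independent and centered, with unit variance and $\psi_2$ norm at most $K$. The target is the sparse matrix $\Theta=A^{-1}=(\theta_{jl})$ and its graph.

The covariance of $X$ is $A\oplus B=A\otimes I_n+I_m\otimes B$. It is the same for $(A,B)$ and for $(A+cI,B-cI)$. The ambiguity matters, because $(A+cI)^{-1}$ is usually dense. The theory of this model [10, 17, 20, 25] rests on the following assumption.

**(A1)** The number $\tau=\mathrm{tr}(A)/m$ is known.

Under (A1) and bounded spectra, Theorem 3.1 of [25] gives the operator norm rate $d\sqrt{\log m/n}$ for $\Theta$, where $d$ bounds the degree. But (A1) amounts to knowing what share of the observed variance is noise, and a study without replicates rarely knows this. In [25] the assumption is regarded as unavoidable for a single matrix.

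**Non-Gaussian entries determine the trace.** That conclusion is correct for Gaussian data. For other laws, the distribution of $X$ holds more information than its covariance. We prove the following.

1. One non-Gaussian entry of $Z_1$, in a column that is not isolated in the graph, identifies $(A,B)$ (Theorem 2.2).
2. With i.i.d. non-Gaussian entries, $\tau$ can be estimated so accurately that the rate for $\Theta$ is the one obtained under (A1) (Theorem 3.1 and Corollary 3.4).
3. For bounded degree, one non-isolated column with a cumulant much larger than $\sqrt{\log(mn)/n}$ suffices for consistency (Theorem 3.2).
4. If one dimension exceeds the other by a polylogarithmic factor, neither factor needs any sparsity (Theorem 3.3).
5. The leading term in item 2 is optimal, and so is the threshold in item 3 when $\log n\lesssim\log m$ (Theorem 3.5).

Identification by non-Gaussianity is a classical idea, reviewed in Section 3.3. Three obstacles arise in using it here. The rows are dependent and not identically distributed. The dimension $m$ may far exceed $n$. Finally, the mixing matrix $A^{1/2}$ is dense, and second moments do not determine it.

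## 2 Models and methods

Fix an integer $k\ge5$. Put
$$A_t=A+(t-\tau)I,\qquad D_t=A_t^{1/2},\qquad N=A-\mathrm{diag}(A),\qquad r_j=\|Ne_j\|_2 .$$
Thus $A_\tau=A$, and $A_0$ is the traceless part of $A$. The covariance of $X$ determines the curve $t\mapsto A_t$, and we must locate $\tau$ on it. Note that $r_j=0$ exactly when $j$ is isolated in the graph of $\Theta$.

For a tensor $W$ of order $k$, write $W(y)=\langle W,y^{\otimes k}\rangle$. We use the test tensors
$$W_j(v;F,G)=e_j\otimes v\otimes Fe_j\otimes Fv\otimes Ge_j\otimes e_j^{\otimes(k-5)},\qquad v\perp e_j .$$
The first two factors remove the noise. The next two remove a candidate model, and the fifth isolates one source of the true model.

**Proposition 2.1.** *Let $A_t\succ0$, and let $v$ be $Ne_j$ or $\theta_{jj}e_j-\Theta e_j$. Put $W=W_j(v;D_t^{-1},D_\tau^{-1})$ and $W'=W_j(v;I,D_t^{-1})$. Then for every $l$,*
$$W(e_l)=W'(e_l)=W(D_te_l)=0,$$
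$$W(D_\tau e_l)=\omega\,(t-\tau)\,r_j^4\,\mathbf 1\{l=j\},\qquad W'(D_te_l)=\omega'\,r_j^4\,\mathbf 1\{l=j\}.$$
*Here $\omega,\omega'$ exceed a positive constant that depends only on $k$ and on upper and lower bounds for the spectra of $A$ and $A_t$.*

*Proof.* The zeros follow from $(e_j^Te_l)(v^Te_l)=0$ and from the fifth factor.

Let $\mu_j$ be the probability measure with $h(A)_{jj}=\int h\,d\mu_j$. Its variance is $r_j^2$. We have $v=\phi(A)e_j-\phi(A)_{jj}e_j$, where $\phi(a)=a$ or $\phi(a)=-1/a$. For increasing $h$,
$$v^Th(A)e_j=\tfrac12\iint(\phi(a)-\phi(a'))(h(a)-h(a'))\,d\mu_j\,d\mu_j\ge(\inf\phi')(\inf h')\,r_j^2,\tag{2}$$
with infima over $\mathcal I=[\lambda_{\min}(A),\lambda_{\max}(A)]$. Let $R(a)=\sqrt{a/(a+t-\tau)}$. Then
$$W(D_\tau e_j)=(D_\tau)_{jj}^{k-4}\,(v^TD_\tau e_j)\,R(A)_{jj}\,(v^TR(A)e_j),\qquad W'(D_te_j)=(D_t)_{jj}^{k-3}(v^TD_te_j)^2 .$$
Since $R'(a)=\tfrac12(t-\tau)a^{-1/2}(a+t-\tau)^{-3/2}$, the claims follow from (2). ∎

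**Theorem 2.2.** *Suppose that $(Z_1)_{ij}$ is not Gaussian and $r_j>0$, for some $i,j$. Then every representation of the law of $X$ in the form (1), with any laws for the entries, has the same $A$ and $B$.*

*Proof.* Equality of covariances forces a second representation to have matrices $A_t$ and $B-(t-\tau)I$ for some $t$. By Marcinkiewicz's theorem [16], a characteristic function that is the exponential of a polynomial is Gaussian. So $(Z_1)_{ij}$ has a nonzero cumulant of some order $k\ge5$.

The noise entries in row $i$ are independent. The $k$th cumulant tensor of that row is therefore
$$\sum_l\mathrm{cum}_k((Z_1)_{il})\,(D_\tau e_l)^{\otimes k}+\sum_l\beta_l\,e_l^{\otimes k}$$
for some numbers $\beta_l$. Its inner product with $W$ is a nonzero multiple of $t-\tau$. Computed from the second representation, the same inner product is zero. Hence $t=\tau$. ∎

### 2.1 The cumulant equations

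To estimate cumulants from one matrix we need some homogeneity.

**(B1)** The rows of $Z_1$ are identically distributed, and the columns of $Z_2$ are identically distributed.

This includes the model of [25] with i.i.d. entries. We do not require $Z_2$ to be a copy of $Z_1$. Let $\kappa_j$ be the $k$th cumulant of $(Z_1)_{1j}$. Then $|\kappa_j|\le\bar\kappa$ for a constant $\bar\kappa=\bar\kappa(k,K)$.

Let $T$ be the $k$th cumulant tensor of a uniformly chosen row of $X$. Let $\hat T$ be the $k$th cumulant tensor of the empirical distribution of the rows. By (B1), the chosen row is $D_\tau z+w$ with $z$ and $w$ independent. Averaging over rows makes the coordinates of $w$ dependent, and we remove this effect by a projection.

Group the tuples in $[m]^k$ into classes under relabeling of $[m]$. Call a class *paired* if its tuples take at least two values and take each value at least twice. For a tensor $V$, let $\mathcal HV$ equal the mean of $V$ on each paired class, and zero elsewhere. Let $\mathcal PV$ be $V-\mathcal HV$ with the entries $(a,\dots,a)$ set to zero.

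The vector $w$ is exchangeable, so its cumulant tensor is constant on each class. Given the row index, its coordinates are independent and centered. So its cumulants vanish whenever some coordinate occurs exactly once. Therefore
$$\mathcal PT=\mathcal P\sum_{l=1}^m\kappa_l\,(D_\tau e_l)^{\otimes k}.\tag{3}$$
The right side involves neither $B$ nor the law of $Z_2$.

### 2.2 The estimators

Put $\ell=\log(mn)$, $\eta=\sqrt{\ell/n}$ and $\tau_B=\mathrm{tr}(B)/n$. The Gram matrix $S=X^TX/n$ has mean $A+\tau_BI$. Its traceless part $S_0$ has mean $A_0$. The algorithms use the bounds $M$ and $d$ of Section 3.

For $b\in\mathbb R$ and $\lambda>0$, solve the problems
$$\min\{\|\theta\|_1:\ \|(S-bI)\theta-e_j\|_\infty\le\lambda\},\qquad j\in[m],$$
as in [6], and arrange the solutions as columns. Following [23], let $\hat\Theta(b,\lambda)$ be a nearest symmetric matrix in the matrix $\ell_1$ norm.

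The first algorithm estimates $A_0$. It need not select the correct noise level.

**Algorithm 1: Input $S$.**

**(1)** For each $b\in\eta\mathbb Z\cap[0,M]$, compute $\hat\Theta(b,C_1\eta)$ if it exists. Set its entries of modulus at most $C_2d\eta$ to zero, and call the result $\Theta_b$.

**(2)** Select any $b$ such that $\Theta_b$ has at most $d$ nonzero entries per column, has spectrum in $[1/(2M),2M]$, and satisfies $|(S-bI)\Theta_b-I|_{\max}\le C_3d^2\eta$.

**(3)** Output the traceless part $\hat A_0$ of $\Theta_b^{-1}$.

Define $\hat A_t=\hat A_0+tI$, $\hat D_t=\hat A_t^{1/2}$, $\hat N=\hat A_0-\mathrm{diag}(\hat A_0)$, and
$$\hat{\mathcal T}=\{t:\ (2M)^{-1}I\preceq\hat A_t\preceq2MI\}.$$
The second algorithm fits (3) directly.

**Algorithm 2: Input $(\hat A_0,\hat T)$.** Output the value $\hat\tau$ of $t$ at a minimizer of
$$\Big|\mathcal P\Big(\hat T-\sum_l\kappa_l'\,(\hat D_te_l)^{\otimes k}\Big)\Big|_{\max}\quad\text{over }t\in\hat{\mathcal T},\ \kappa'\in[-\bar\kappa,\bar\kappa]^m .$$

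When all columns share one cumulant, we can average over them. For a tuple of matrices $U=(U_1,\dots,U_k)$, put
$$\mathsf W(U)=\frac1m\sum_jU_1e_j\otimes\dots\otimes U_ke_j,\qquad\Psi_U(A')=\Big\langle\mathsf W(U),\ \mathcal P\sum_l(A'^{1/2}e_l)^{\otimes k}\Big\rangle .$$
Let $[\,\cdot\,]_\rho$ denote entrywise soft thresholding at level $\rho$.

**Algorithm 3: Input $(\hat A_0,\hat T,S_0)$.** Take a small constant $\gamma>0$ and $\rho=d^{-C_4}$.

**(1)** For $s,s'\in\gamma\mathbb Z\cap\hat{\mathcal T}$ and $F\in\{I,\hat D_s^{-1}\}$, form
$$\hat U=\big(I,\ [\hat N]_\rho,\ [F]_\rho,\ [F\hat N]_\rho,\ [\hat D_{s'}^{-1}]_\rho,\ I,\dots,I\big).$$

**(2)** For each such tuple, compute
$$\hat y_{\hat U}=\langle\mathsf W(\hat U),\mathcal P\hat T\rangle,\qquad\hat\psi_{\hat U}(t)=\Psi_{\hat U}(\hat A_t)+\langle\nabla\Psi_{\hat U}(\hat A_t),\ S_0-\hat A_0\rangle .$$

**(3)** Output the value $\hat\tau$ of $t$ at a minimizer of $\max_{\hat U}|\hat y_{\hat U}-\kappa'\hat\psi_{\hat U}(t)|$ over $t\in\hat{\mathcal T}$ and $|\kappa'|\le\bar\kappa$.

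For fixed $t$, each minimization is a linear program. Restricting $t$ to a grid of mesh $(mn)^{-1}$ does not change the bounds below. So for fixed $k$ all three algorithms run in polynomial time.

### 2.3 Notation and organization

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ denote the operator, Frobenius, nuclear and maximum column sum norms. For arrays, $|\cdot|_{\max}$ and $|\cdot|_1$ are the entrywise norms. Constants $c,C,C_1,\dots$ depend only on $(k,K,M)$. The unnumbered ones may vary between occurrences. The constant $C_*$ is chosen last and is sufficiently large.

**Organization.** Section 3 states the results and derives the upper bounds from three lemmas. Section 4 proves the lemmas, Section 5 proves the lower bounds, and Section 6 concludes.

## 3 Theoretical properties

We use the following assumptions.

**(B2)** $M^{-1}I\preceq A\preceq MI$, $\ 0\preceq B\preceq MI$, and $m\ge C_*$.

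**(B3)** Each column of $\Theta$ has at most $d$ nonzero entries, where $d\ge2$ and $n\ge d^{C_*}\ell^{k-1}$.

**(B4)** $\kappa_1=\dots=\kappa_m=\kappa\neq0$, and $\|N\|_F^2\ge m/M$.

If $Z_1$ has i.i.d. entries with any non-Gaussian law, the first part of (B4) holds for some $k\ge5$. For random signs, $k=6$ and $\kappa=16$. The second part holds for a nondegenerate autoregressive chain, for example.

**Theorem 3.1.** *Assume (B1)–(B4), and let $u\ge1$. With probability at least $1-u^{-2}-(mn)^{-1}$, Algorithm 3 satisfies*
$$|\hat\tau-\tau|\le\frac{d^C}{|\kappa|}\Big(\frac u{\sqrt{nm}}+\frac{\log(mn)}n\Big).$$

The next result allows a different unknown law in every column. It also allows the graph to have a single edge.

**Theorem 3.2.** *Assume (B1)–(B3). With probability at least $1-(mn)^{-1}$, Algorithm 2 satisfies*
$$|\hat\tau-\tau|\le\frac{d^C}{\max_j|\kappa_j|r_j^2}\sqrt{\frac{\log(mn)}n}.$$

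**Theorem 3.3.** *Assume (B1), (B2), (B4) and $n\ge C_*m\ell^k$. No sparsity is assumed. A polynomial-time variant of Algorithm 3 satisfies, with probability at least $1-(mn)^{-1}$,*
$$|\hat\tau-\tau|\le C|\kappa|^{-1}\ell^{k/2}\sqrt{m/n}.$$

**Corollary 3.4.** *Assume (B1)–(B3), and let $0\le\delta\le c/d$. Put $\hat\Theta=\hat\Theta(\mathrm{tr}(S)/m-\hat\tau,\ C(\eta+\delta))$. Outside an event of probability $(mn)^{-2}$,*
$$|\hat\tau-\tau|\le\delta\quad\Longrightarrow\quad\|\hat\Theta-\Theta\|_2\le Cd(\eta+\delta).$$
*In particular, suppose that (B4) holds with $|\kappa|\ge d^C(m^{-1/2}+\eta)$. Then Algorithm 3 and the choice $\delta=\eta$ give*
$$\|\hat\Theta-\Theta\|_2=O_P\big(d\sqrt{\log(mn)/n}\big).$$

For $\log n\lesssim\log m$, this is the rate of [25] without (A1). It holds even when the cumulant tends to zero polynomially fast. Our restriction on the growth of $d$ is stronger than theirs.

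**Theorem 3.5.** *Let $K\ge3$, $M\ge4$ and $0<\epsilon\le c$. Let $m,n$ be even and satisfy the size conditions in (B2) and (B3). For any estimator, each inequality below holds with probability at least $1/4$ under some model in the stated class.*

*(a) Among models satisfying (B1)–(B4) with $|\kappa|\ge\epsilon$,*
$$|\hat\tau-\tau|\ge c\min\Big\{1,\frac1{\epsilon\sqrt{nm}}\Big\},\qquad\|\hat\Theta-\Theta\|_2\ge c\sqrt{\frac{\log m}n}+c\min\Big\{1,\frac1{\epsilon\sqrt{nm}}\Big\}.$$
*This remains true if all entries of $Z_1,Z_2$ have one known law and $B$ has the structure required of $A$.*

*(b) Among models satisfying (B1)–(B3) with $\max_j|\kappa_j|r_j^2\ge\epsilon$,*
$$|\hat\tau-\tau|\ge c\min\{1,\ 1/(\epsilon\sqrt n)\}.$$
*If $\epsilon\le c\sqrt{\log m/n}$, then $|\hat\tau-\tau|\ge1/4$.*

**Remark 3.6 (Optimality).** Let $d$ be bounded and $\log n\lesssim\log m$.

- Theorem 3.1 is minimax optimal for $\tau$ when $n\ge m\ell^2$. It is within a factor $\ell$ of optimal when $n\gtrsim m$.
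- The lower bound for $\Theta$ in Theorem 3.5(a) is attained when $\epsilon\ge\eta$, and also when $n\ge m\ell^2$.
- In the class of Theorem 3.5(b), the threshold for consistency is $\epsilon\asymp\sqrt{\log m/n}$.

**Remark 3.7 (Transposition).** The model and (B1) are symmetric under transposition, and $\|X\|_F^2/(nm)=\tau+\tau_B+O_P((nm)^{-1/2})$. So all hypotheses may be placed on $(B,Z_2)$ instead. If both sides satisfy them, apply Theorem 3.1 to whichever of $X$ and $X^T$ has more rows. For bounded $d$, the result is within a factor $\ell$ of optimal for every aspect ratio. Corollary 3.4 applied to $X^T$ estimates $B^{-1}$.

**Remark 3.8 (The assumptions).** Some homogeneity such as (B1) is necessary. Give each entry, independently and at random, one of the two densities $\varphi(1\pm\epsilon h)$ of Section 5. Every entry is then non-Gaussian, but the mixture is exactly Gaussian.

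Orders three and four do not suffice in (3). Let $A^{1/2}$ consist of equal blocks $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$. Take $k=3$ with equal cumulants, or $k=4$ with opposite cumulants in each block. A change of $t$ then only rescales the right side of (3).

Only an upper bound on a suitable $k$ is needed. Minimize the largest of the criteria over a fixed range of orders, with separate cumulant parameters for each order. The proofs then give the bound for the best order in the range.

### 3.1 Proof sketch of Theorems 3.1–3.3

Lemma 3.9 locates the curve $t\mapsto A_t$. Lemma 3.10 shows that (3) determines the point on this curve, with constants free of the dimension. Lemma 3.11 shows that the error of the first stage enters Algorithm 3 only at second order.

**Lemma 3.9.** *Assume (B1)–(B3). On an event $\mathcal E$ of probability at least $1-(mn)^{-2}$, the following hold.*

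*(i) $|\hat T-T|_{\max}+|S-\mathbb ES|_{\max}\le C\eta$.*

*(ii) If $C(\eta+|b-\tau_B|)\le\lambda\le c/d$, then $\|\hat\Theta(b,\lambda)-\Theta\|_1\le Cd\lambda$.*

*(iii) Algorithm 1 finds some $b$, and $\|\hat A_0-A_0\|_2\le\eta_1:=Cd^5\eta$.*

Put $\mathcal T=\{t:(4M)^{-1}I\preceq A_t\preceq3MI\}$. If $\|\hat A_0-A_0\|_2\le1/(8M)$, then
$$[\tau-\tfrac1{4M},\,\tau+\tfrac1{4M}]\subset\hat{\mathcal T}\subset\mathcal T .$$
Moreover, $\|\hat D_t^{\pm1}-D_t^{\pm1}\|_2\le C\|\hat A_0-A_0\|_2$ on $\mathcal T$. For $t\in\mathcal T$ and $\kappa'\in\mathbb R^m$, define
$$V=V(t,\kappa')=\sum_l\kappa_l(D_\tau e_l)^{\otimes k}-\sum_l\kappa'_l(D_te_l)^{\otimes k}.$$

**Lemma 3.10.** *Assume (B2).*

*(a) Under (B3), $\ |t-\tau|\max_l|\kappa_l|r_l^2\le d^C|\mathcal PV|_{\max}$.*

*(b) Assume (B4), and let all $\kappa'_l$ equal $\kappa'$. There is a constant $\zeta_0>0$ with the following property. Let $U,U'$ be tuples whose first matrix is $I$ and whose second matrix has zero diagonal. Suppose that their columns are within Euclidean distance $\zeta_0$ of the corresponding columns of*
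$$(I,N,D_t^{-1},D_t^{-1}N,D_\tau^{-1},I,\dots,I)\quad\text{and}\quad(I,N,I,N,D_t^{-1},I,\dots,I).\tag{4}$$
*Then*
$$|\kappa|\,|t-\tau|\le C\max\{|\langle\mathsf W(U),\mathcal PV\rangle|,\ |\langle\mathsf W(U'),\mathcal PV\rangle|\}.$$

**Lemma 3.11.** *Assume (B1)–(B3). With probability at least $1-u^{-2}-(mn)^{-1}$, the event $\mathcal E$ holds and every tuple $\hat U$ in Algorithm 3 satisfies*
$$|\hat y_{\hat U}-\langle\mathsf W(\hat U),\mathcal PT\rangle|+\sup_{t\in\hat{\mathcal T}}|\hat\psi_{\hat U}(t)-\Psi_{\hat U}(A_t)|\le d^C\Big(\frac u{\sqrt{nm}}+\eta^2\Big).\tag{5}$$

We also use three elementary facts. First, for vectors $u_q$ and matrices $E_q$, the Cauchy–Schwarz inequality gives
$$\sum_l\prod_{q=1}^k|u_q^TE_qe_l|\le\prod_q\|u_q\|_2\|E_q\|_2 .\tag{6}$$

Second, every index in a paired class is repeated. The same inequality therefore gives, for any tensor $Y$,
$$|\langle u_1\otimes\dots\otimes u_k,\mathcal HY\rangle|\le C|\mathcal HY|_{\max}\prod_q\|u_q\|_2 .\tag{7}$$

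Third, we use polynomial approximation as in [8].

**Fact P.** *Let $t\in\mathcal T$ and $0<\zeta\le1/2$. Let $f(a)$ be one of $1$, $a$, $(a+t-\tau)^{-1/2}$ and $a(a+t-\tau)^{-1/2}$. There is $\tilde f$ with $\|f-\tilde f\|_{C^1(\mathcal I)}\le\zeta$ such that $\tilde f(A)$ has at most $d^{C\log(1/\zeta)}$ nonzero entries per column.*

Indeed, $\theta\mapsto f(1/\theta)$ is analytic and bounded on a complex $c$-neighborhood of $\{1/a:a\in\mathcal I\}$. Its Chebyshev expansion on a slightly larger interval converges geometrically, together with its derivative. Truncate it to a polynomial $p$ of degree at most $C\log(1/\zeta)$, and set $\tilde f(a)=p(1/a)$. Then $\tilde f(A)=p(\Theta)$ has the stated sparsity.

### 3.2 Proof of Theorems 3.1–3.3 and Corollary 3.4

*Proof of Theorem 3.1.* Work on the event of Lemma 3.11. We first check that for each $t\in\hat{\mathcal T}$, Algorithm 3 includes tuples that satisfy the hypothesis of Lemma 3.10(b).

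Recall that $N=A-\mathrm{diag}(A)$. By Fact P, every column $w$ of a matrix in (4) is within $\zeta_0/4$ of a vector with at most $d^C$ nonzero entries. The map $w\mapsto w-[w]_\rho$ is a contraction, so
$$\|w-[w]_\rho\|_2\le\zeta_0/4+\rho\,d^{C/2}\le\zeta_0/2$$
when $C_4$ is large. Now replace $A_0$ by $\hat A_0$, and replace $t,\tau$ by the nearest grid points in $\hat{\mathcal T}$. This moves each thresholded column by at most $C(\eta_1+\gamma)\le\zeta_0/2$, as required.

Let $\Xi$ be the right side of (5). By (3),
$$\langle\mathsf W(\hat U),\mathcal PT\rangle-\kappa'\Psi_{\hat U}(A_t)=\langle\mathsf W(\hat U),\mathcal PV\rangle .$$
So the criterion of Algorithm 3 is uniformly within $C\Xi$ of $\max_{\hat U}|\langle\mathsf W(\hat U),\mathcal PV\rangle|$. This maximum vanishes at $(\tau,\kappa)$. Hence it is at most $C\Xi$ at the minimizer, and Lemma 3.10(b) gives $|\kappa||\hat\tau-\tau|\le C\Xi$. ∎

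*Proof of Theorem 3.2.* Work on $\mathcal E$. By (6) and telescoping, replacing $\hat D_t$ by $D_t$ changes each entry of the fitted tensor by at most $C\eta_1$. Also $|\mathcal PY|_{\max}\le2|Y|_{\max}$ for all $Y$. By (3), the criterion of Algorithm 2 is therefore uniformly within $C\eta_1$ of $|\mathcal PV|_{\max}$. Thus $|\mathcal PV|_{\max}\le C\eta_1$ at the minimizer. Apply Lemma 3.10(a). ∎

*Proof of Theorem 3.3.* Run Algorithm 3 with $\hat A_0=S_0$ and $\rho=0$, with one change. We have
$$\hat y_{\hat U}=\langle\mathsf W(\hat U),\hat T\rangle-\langle\mathsf W(\hat U),\mathcal H\hat T\rangle .$$
The first term is the average over $j$ of the empirical joint cumulant of the columns $X\hat U_1e_j,\dots,X\hat U_ke_j$. We compute it after clipping the entries of these columns to $[-L,L]$, where $L=C_5\sqrt\ell$.

Let $U$ be the deterministic tuple obtained by using $A_0$ in place of $\hat A_0$. There are at most $C$ such tuples. With probability at least $1-(mn)^{-1}$, all of the following hold:

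- $\|S-\mathbb ES\|_2\le\eta_2:=C\sqrt{m\ell/n}$, by (8) below and a net of the sphere. In particular $\|X\|_2\le C\sqrt n$.
- All entries of all $XU_q$ lie in $[-L,L]$, by subgaussianity.
- $|\hat T-T|_{\max}$ and all $|\langle\mathsf W(U),\hat T-T\rangle|$ are at most $C\eta$, by Lemma 4.1 below.

Clipping is a contraction, and $n^{-1/2}\|X(\hat U_q-U_q)e_j\|_2\le C\eta_2$. So the clipped statistic is within $CL^{k-1}\eta_2$ of $\langle\mathsf W(U),\hat T\rangle$.

The multilinear form $T$ has norm at most $C$, so $|\langle\mathsf W(\hat U)-\mathsf W(U),T\rangle|\le C\eta_2$. By (7), the error in the $\mathcal H$ term is at most $C\eta$. By (6) and (7), $|\hat\psi_{\hat U}(t)-\Psi_{\hat U}(A_t)|\le C\eta_2$.

Thus (5) holds with right side $C\ell^{k/2}\sqrt{m/n}$. The proof of Theorem 3.1 now applies. Fact P is not needed, because $\rho=0$. ∎

*Proof of Corollary 3.4.* On $\mathcal E$, the number $b=\mathrm{tr}(S)/m-\hat\tau$ satisfies $|b-\tau_B|\le C\eta+\delta$. Apply Lemma 3.9(ii), and use $\|\cdot\|_2\le\|\cdot\|_1$ for symmetric matrices. For the last claim, take $u=\sqrt\ell$ in Theorem 3.1. ∎

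### 3.3 Related work and discussions

The closest work is that of Zhou, Park and Shedden [25], which builds on [17, 20]. These papers assume (A1), as does the Kronecker sum example in [10]. For independent rows, Loh and Wainwright [15] use a known or separately estimated noise covariance. Our $\hat\tau$ can be inserted into the corrected Gram matrix wherever (A1) is used.

A different route uses the shape of the graph. Under unknown independent noise, Gaussian trees [14] and more general Gaussian graphs [24] can be recovered up to an equivalence class. The pairs in Section 5 show that sparsity alone cannot determine the trace uniformly over our class.

The use of non-Gaussianity in errors-in-variables models goes back to Geary [11] and Reiersøl [18]; see also [9]. Uniqueness of non-Gaussian linear structures is treated in [7, 13], and Theorem 2.2 belongs to that tradition. Removing independent noise through mixed cumulants is also classical. Bonhomme and Robin [5] use this device for noisy independent component analysis in fixed dimension. Zhang et al. [26] study identifiability of non-Gaussian causal models with measurement error.

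The finite-sample results on independent components in [2, 3] concern independent observations that outnumber the variables. The loss of identifiability near the Gaussian law is studied in [21].

Our contribution is the dimension-free stability inequality of Lemma 3.10, together with the resulting upper and lower bounds for one dependent matrix in which $m$ may far exceed $n$. The correction in Step (2) of Algorithm 3 is a one-step correction in the sense of [4]; compare [12] for precision matrices.

## 4 Proof of Lemmas 3.9, 3.10 and 3.11

We begin with two concentration inequalities. Let $\xi$ list the entries of $Z_1,Z_2$. The linear map $\xi\mapsto X$ has norm at most $\sqrt{2M}$. For a fixed symmetric $G$ and $x\ge1$, the Hanson–Wright inequality [19] therefore gives, with probability at least $1-2e^{-x}$,
$$|\langle G,S-\mathbb ES\rangle|\le C\big(\|G\|_F\sqrt{x/n}+\|G\|_2\,x/n\big).\tag{8}$$
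The same bound holds for $S_0-A_0$, on replacing $G$ by its traceless part.

We also use Theorem 1.4 of Adamczak and Wolff [1]. For a polynomial $f$ of degree at most $k$ and $p\ge2$, it states that
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^p}\le C\sum_{e=1}^k\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\mathbb E\nabla^ef(\xi)\|_{\mathcal J}.$$
Here $\mathcal J$ runs over the partitions of $[e]$. The norm $\|Y\|_{\mathcal J}$ is the supremum of $\langle Y,\bigotimes_{J\in\mathcal J}y_J\rangle$ over tensors $y_J$ of unit Euclidean norm.

**Lemma 4.1.** *Let $q\le k$. Let $U_1,\dots,U_q\in\mathbb R^{m\times s}$ have operator norm at most $1$, and let $|c_j|\le1$. Then $Y=\sum_{i,j}c_j\prod_{a\le q}(XU_a)_{ij}$ satisfies*
$$\|Y-\mathbb EY\|_{L^p}\le C(\sqrt{pns}+p^{k/2}),\qquad p\ge2 .$$
*In particular, let $n\ge\ell^{k-1}$, and fix any $(mn)^{C}$ empirical joint moments of order at most $k$ in bounded deterministic directions. With probability at least $1-(mn)^{-2}$, all of them are within $C'\eta$ of their means.*

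*Proof.* Write $(XU_a)_{ij}=\langle\xi,w_{a,ij}\rangle$. For each $a$, the Gram matrix of $(w_{a,ij})_{ij}$ has norm at most $2M$. The operator norm is submultiplicative under Hadamard products. So for every nonempty $J\subset[q]$ and every unit tensor $y$,
$$\sum_{i,j}\Big\langle y,\bigotimes_{a\in J}w_{a,ij}\Big\rangle^2\le C .$$
The tensor $\mathbb E\nabla^eY$ is a sum of at most $C$ tensors of the form $\sum_{ij}b_{ij}\,w_{a_1,ij}\otimes\dots\otimes w_{a_e,ij}$, with $|b_{ij}|\le C$. By Cauchy–Schwarz, the $\mathcal J$ norm of each is at most $C\sqrt{ns}$ if $|\mathcal J|=1$, and at most $C$ otherwise. This proves the moment bound.

For the last claim, take $s=1$ and $p$ a large multiple of $\ell$. Then use Markov's inequality and a union bound. ∎

We need one more observation. Fix a class whose tuples take $b$ distinct values, and let $\beta(q)\in[b]$ label the value in position $q$. Let $\pi$ be a uniform permutation of $[m]$, and set $U_qe_j=e_{\pi(j+\beta(q))}$, with addition modulo $m$. Averaging over $\pi$ gives the following.

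**Fact H.** *The mean of a tensor $Y$ over a class is an average of numbers $\langle\mathsf W(U),Y\rangle$ in which all $U_q$ are permutation matrices.*

*Proof of Lemma 3.9.* Let $\mathcal E$ be the event of Lemma 4.1 for all coordinate moments of order at most $k$ and for the entries of $S\Theta$. Cumulants are polynomials in moments, so (i) follows.

For (ii), the column $\Theta e_j$ is feasible, and $|S-bI-A|_{\max}\le\lambda$. Let $v$ be the error of the $j$th solution. Minimality of the $\ell_1$ norm gives $\|v\|_1\le2\sqrt d\,\|v\|_2$. Feasibility gives $\|(S-bI)v\|_\infty\le2\lambda$. Hence
$$\frac{\|v\|_1^2}{4dM}\le v^TAv\le2\lambda\|v\|_1+\lambda\|v\|_1^2,$$
so $\|v\|_1\le Cd\lambda$. Symmetrization at most doubles the error.

For (iii), first consider a grid point $b$ with $|b-\tau_B|\le\eta$. By (ii), the support of $\Theta_b$ lies in that of $\Theta$, and $\|\Theta_b-\Theta\|_1\le Cd^2\eta$. This $b$ passes Step (2) when $C_3$ is large.

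Now let $b$ be any value that passes. Put $a=\tau_B-b$ and $E=(A+aI)\Theta_b-I$. Since $\|\Theta_b\|_1\le2M\sqrt d$, we have $|E|_{\max}\le Cd^2\eta$. The matrix
$$\Theta E=\Theta_b+a\Theta\Theta_b-\Theta$$
has entries of modulus at most $Cd^{5/2}\eta$. It has at most $3d^2$ nonzero entries in each row and column. So $\|E\|_2\le Cd^5\eta$. Finally, $A+aI-\Theta_b^{-1}=E\Theta_b^{-1}$, and we take traceless parts. ∎

*Proof of Lemma 3.10.* Write $V=V_1+V_2$, where
$$V_1=\sum_l\kappa_l\{(D_\tau e_l)^{\otimes k}-(D_te_l)^{\otimes k}\},\qquad V_2=\sum_l(\kappa_l-\kappa_l')(D_te_l)^{\otimes k}.$$

(a) Put
$$\Delta_1=|t-\tau|\max_l|\kappa_l|r_l^2,\qquad\Delta_2=\max_l|\kappa_l-\kappa'_l|r_l^2,\qquad\Delta=\Delta_1+\Delta_2 .$$
For $h\in C^1(\mathcal I)$,
$$\|h(A)e_l-h(A)_{ll}e_l\|_2=(\mathrm{Var}_{\mu_l}h)^{1/2}\le\|h'\|_\infty\,r_l .\tag{9}$$

*The class means are small.* A paired class has at least $m^2/2$ elements. Each of its tuples contains a repeated index other than $l$. By (9), the mean of $(D_se_l)^{\otimes k}$ over the class is at most $Cr_l^2/m^2$ in modulus, for $s\in\mathcal T$. The same holds for its derivative in $s$. Summing over $l$ gives
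$$|\mathcal HV|_{\max}\le C\Delta/m.\tag{10}$$

*A weighted multilinear bound.* Fix $j$ with $r_j>0$, and let $v=(\theta_{jj}e_j-\Theta e_j)/r_j$. This vector is orthogonal to $e_j$ and has at most $d$ nonzero entries. By (9), $\|v\|_2\le C$. For functions $h_1,\dots,h_k$, put
$$\Pi_l=\prod_{q\notin\{2,4\}}h_q(A)_{jl}\prod_{q\in\{2,4\}}v^Th_q(A)e_l .$$
Then $\Pi_l=0$ when $r_l=0$, and
$$\sum_{l:\,r_l>0}r_l^{-2}|\Pi_l|\le C\prod_q\|h_q\|_{C^1(\mathcal I)}.\tag{11}$$
For $l=j$, this follows by applying (9) to factors 2 and 4. For $l\ne j$, apply (9) to factors 1 and 3, and sum factors 2 and 4 by Cauchy–Schwarz.

Let $W=W_j(v;f(A),g(A))$, with $f,g$ bounded in $C^1(\mathcal I)$, and let $\sigma_s(a)=\sqrt{a+s-\tau}$. Then $W(D_se_l)=\Pi_l$ for the choice
$$h_3=h_4=f\sigma_s,\qquad h_5=g\sigma_s,\qquad h_q=\sigma_s\ \text{ otherwise}.$$
Also $\|\sigma_t-\sigma_\tau\|_{C^1}\le C|t-\tau|$. Let $\tilde W$ be formed from functions $\tilde f,\tilde g$ within $\zeta$ of $f,g$ in $C^1$. Telescoping in (11), both over the factors $\sigma_s$ and over $f,f,g$, gives
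$$|\langle W,V_1\rangle|\le C\Delta_1,\qquad|\langle W-\tilde W,V\rangle|\le C\zeta\Delta .\tag{12}$$
The approximation error is proportional to $\Delta$. This is why a constant $\zeta$ will suffice.

*Sparse test tensors.* Let $(f(A),g(A))$ be $(D_t^{-1},D_\tau^{-1})$ or $(I,D_t^{-1})$. Choose $\tilde f,\tilde g$ by Fact P. Then $|\tilde W|_1\le d^{C\log(1/\zeta)}$. The entries $(a,\dots,a)$ of $\tilde W$ vanish, so $\langle\tilde W,V\rangle=\langle\tilde W,\mathcal PV+\mathcal HV\rangle$. By (7), (10) and (12), both choices satisfy
$$|\langle W,V\rangle|\le\beta:=d^{C\log(1/\zeta)}|\mathcal PV|_{\max}+C(\zeta+m^{-1})\Delta .$$

Now apply Proposition 2.1, recalling that $v$ was divided by $r_j$. The first choice gives
$$c|t-\tau||\kappa_j|r_j^2\le\beta .$$
The second choice, together with (12), gives
$$c|\kappa_j-\kappa_j'|r_j^2\le\beta+C\Delta_1 .$$
Maximizing over $j$ yields $\Delta\le C\beta$. Take $\zeta$ to be a small constant and use $m\ge C_*$. The multiple of $\Delta$ in $\beta$ is then absorbed, which proves (a).

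(b) Now put $\Delta_1=|\kappa||t-\tau|$, $\Delta_2=|\kappa-\kappa'|$ and $\Delta=\Delta_1+\Delta_2$. Since $r_l\le M$, (10) still holds. Let $\bar W,\bar W'$ be the values of $\mathsf W$ at the two tuples in (4). They are the averages over $j$ of the tensors in Proposition 2.1, with $v=Ne_j$.

By (B4), $m^{-1}\sum_jr_j^4\ge M^{-2}$. So Proposition 2.1 and (6) give
$$|\langle\bar W,V\rangle|\ge c\Delta_1,\qquad|\langle\bar W',V\rangle|\ge c\Delta_2-C\Delta_1 .$$
Telescoping in (6) gives $|\langle\mathsf W(U)-\bar W,V\rangle|\le C\zeta_0\Delta$. The entries $(a,\dots,a)$ of $\mathsf W(U)$ vanish, so (7) and (10) give $|\langle\mathsf W(U),V-\mathcal PV\rangle|\le C\Delta/m$. The same bounds hold for $U'$. We absorb $C(\zeta_0+m^{-1})\Delta$ as in (a). ∎

*Proof of Lemma 3.11.* Fix grid points $s,s'\in\gamma\mathbb Z\cap\mathcal T$ and one of the two choices of $F$. There are at most $C$ possibilities. Let $U$ be the deterministic version of $\hat U$, built from $A_0$. Deterministic bounds below are stated on $\mathcal E$.

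*Step 1: thresholding.* If $\|E\|_2\le C$, then $[E]_\rho$ has at most $C\rho^{-2}$ nonzero entries in each row and column. Soft thresholding is an entrywise contraction. So for two such matrices, all rows and columns of $[E]_\rho-[E']_\rho$ have $\ell_1$ norm at most $C\rho^{-1}\|E-E'\|_2$. The same bound then holds for the operator norm. Consequently,
$$\|U_q\|_2+|\mathsf W(U)|_1\le d^C,\qquad\|\hat U_q-U_q\|_2+|\mathsf W(\hat U)-\mathsf W(U)|_1\le d^C\eta .\tag{13}$$

*Step 2: the cumulant statistic.* Linearize the moment–cumulant formula about the population moments. This gives $\hat T-T=\Lambda+R$, where $\Lambda$ is linear in the centered empirical moments and $|R|_{\max}\le C\eta^2$. By (13),
$$\hat y_{\hat U}-\langle\mathsf W(\hat U),\mathcal PT\rangle=\langle\mathsf W(U),\Lambda\rangle-\langle\mathsf W(U),\mathcal H\Lambda\rangle+O(d^C\eta^2).$$
The first term on the right is a sum, over nonempty $J\subset[k]$, of expressions
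$$\frac1{nm}\sum_{i,j}c_{J,j}\Big(\prod_{q\in J}(XU_q)_{ij}-\mathbb E\prod_{q\in J}(XU_q)_{ij}\Big)$$
with deterministic $|c_{J,j}|\le C$. By Lemma 4.1, its $L^2$ norm is at most $d^C/\sqrt{nm}$. The same argument applies to tuples of permutation matrices. By Fact H and (7), the second term obeys the same bound.

*Step 3: smoothness of $\Psi$.* For matrices $E_q$ and any index $p$,
$$\Big|\Big\langle\mathsf W(U),\sum_l\bigotimes_qE_qe_l\Big\rangle\Big|=\frac1m\Big|\sum_{j,l}\prod_q(U_q^TE_q)_{jl}\Big|\le\frac{\|E_p\|_*}m\prod_{q\ne p}\|E_q\|_2\prod_q\|U_q\|_2 .$$
This follows from duality of the nuclear and operator norms, and from the Hadamard product bound. By Fact H and (7), it remains true up to a constant when $\mathcal H$ is applied to the tensor.

The derivative of $A'\mapsto D'=A'^{1/2}$ in the direction $E$ is $\int_0^\infty e^{-xD'}Ee^{-xD'}dx$. Suppose $(8M)^{-1}I\preceq A'\preceq4MI$. As an operator for the nuclear norm, this derivative is then bounded, and it is Lipschitz in $A'$ with respect to $\|\cdot\|_2$. It follows that $m\nabla\Psi_U(A')$ is bounded and Lipschitz in $(U,A')$, in operator norm, with constants $d^C$.

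*Step 4: the correction.* Put $G_t=\nabla\Psi_U(A_t)$ and $\hat G_t=\nabla\Psi_{\hat U}(\hat A_t)$. Step 3 and Taylor's theorem give
$$\hat\psi_{\hat U}(t)-\Psi_{\hat U}(A_t)=\langle G_t,S_0-A_0\rangle+\langle\hat G_t-G_t,S_0-A_0\rangle+O(d^C\eta^2).$$
Call the first term $z(t)$. Both $G_t$ and $\partial_tG_t$ have operator norm at most $d^C/m$. By (8), both $z(t)$ and $z'(t)$ have $L^2$ norm at most $d^C/\sqrt{nm}$. Since $\sup_{\mathcal T}|z|\le|z(\tau)|+\int_{\mathcal T}|z'|$, the supremum obeys the same bound.

For the second term, consider all symmetric matrices $\Theta'$ with these three properties:

- $\Theta'$ has at most $d$ nonzero entries per column;
- its spectrum lies in $[1/(2M),2M]$;
- the traceless part of $\Theta'^{-1}$ is within $\eta_1$ of $A_0$.

This deterministic set contains the selected $\Theta_b$. As a function of $(\Theta',t)$, the matrix $\hat G_t-G_t$ has operator norm at most $d^C\eta/m$ and Lipschitz constant at most $d^C/m$. The set of pairs $(\Theta',t)$ contains an $(mn)^{-2}$-net of size at most $e^{Cmd\ell}$.

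Apply (8) on this net, with $x$ a large multiple of $md\ell$. With probability at least $1-e^{-md\ell}$, the second term is bounded on the net by
$$d^C\eta\Big(\frac1{\sqrt m}\sqrt{\frac{md\ell}n}+\frac1m\cdot\frac{md\ell}n\Big)\le d^{C'}\eta^2 .$$
The discretization error is of smaller order, because $\|S_0-A_0\|_*\le Cm^{3/2}\eta$.

Chebyshev's inequality for the $L^2$ terms, and a union bound over the tuples, complete the proof. ∎

## 5 Proof of Theorem 3.5

Let $\varphi$ be the standard normal density. Choose a smooth, compactly supported $h$ such that $\int x^qh\varphi$ equals $0$ for $0\le q<k$ and equals $1$ for $q=k$. For small $\epsilon$ we have $|\epsilon h|\le1/2$. Then $p_\epsilon=\varphi(1+\epsilon h)$ is a centered density with unit variance, $k$th cumulant $\epsilon$, and $\psi_2$ norm at most $3$.

For $0\le s\le1/2$, let $A(s)$ and $B(s)$ be block diagonal, with blocks
$$\begin{pmatrix}2+s&1\\1&2+s\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2-s&1\\1&2-s\end{pmatrix}.$$
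Their spectra lie in $[1/2,7/2]$, and their inverses have two nonzero entries per column. All $r_j$ equal $1$. We have $\tau=2+s$ and $\|\Theta(s)-\Theta(0)\|_2\ge2s/3$.

The matrix $X$ splits into $nm/4$ independent $2\times2$ blocks. Each has the form $L_s\xi$, where $\xi\in\mathbb R^8$ collects the corresponding entries of $Z_1,Z_2$. The matrix $L_s$ is smooth in $s$, and $\Sigma=L_sL_s^T$ does not depend on $s$.

(a) Give every entry the density $p_\epsilon$, and put $F(\xi)=\prod_{a\le8}(1+\epsilon h(\xi_a))$. The density of one block relative to $\mathcal N(0,\Sigma)$ is
$$f_s(y)=\mathbb E\,F\big(L_s^T\Sigma^{-1}y+(I-L_s^T\Sigma^{-1}L_s)g\big),\qquad g\sim\mathcal N(0,I_8).$$
We have $F\ge2^{-8}$ and $\|\nabla F\|_2\le C\epsilon$. Hence $f_0\ge2^{-8}$ and $|f_s(y)-f_0(y)|\le C\epsilon s(1+\|y\|_2)$.

The $\chi^2$ divergence for one block is therefore at most $C\epsilon^2s^2$. The Kullback–Leibler divergence for $X$ is at most $Cnm\epsilon^2s^2$. Le Cam's two-point method [22], with $s=c\min\{1,1/(\epsilon\sqrt{nm})\}$, gives the bound for $\tau$ and the second term for $\Theta$.

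For the first term, keep $s=0$. Change the off-diagonal entry in one of the $m/2$ blocks of $A$ to $1+a$, where $0<a\le1/2$. The resulting precision matrices are at least $a$ apart.

Consider one signal row restricted to the changed block. Its divergence from the unchanged law is a nonnegative function of $a$ that vanishes at $0$. Its second derivative is bounded, because $(\log p_\epsilon)''$ is bounded. So it is at most $Ca^2$. By data processing, the divergence for $X$ is at most $Cna^2$. Fano's inequality [22] with $a=c\sqrt{\log m/n}$ gives the first term.

(b) Give one column of $Z_1$ the density $p_\epsilon$, and let all other entries be Gaussian. Only $n/2$ blocks then have a law that depends on $s$. The argument in (a) gives the first bound.

Now place this column in a uniformly chosen pair of columns. Let $P_s$ be the resulting mixture, and let $Q$ be the Gaussian law with the same covariance. The law $Q$ does not depend on $s$.

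Under $Q$, the $m/2$ likelihood ratios are independent and have mean one. By Jensen's inequality, their second moments are at most $(1+C\epsilon^2)^n$. If $n\epsilon^2\le c\log m$, then
$$\chi^2(P_s,Q)\le\frac2m\,e^{Cn\epsilon^2}\le2m^{-1/2}.$$
So $P_0$ and $P_{1/2}$ are within total variation distance $1/2$. Their values of $\tau$ differ by $1/2$, which proves the claim. ∎

## 6 Conclusion

In the subgaussian Kronecker sum model, non-Gaussianity can replace knowledge of the trace. One matrix then determines how the variance divides between signal and noise. No replicates, no knowledge of the laws, and no sparsity in $B$ are needed, and the precision matrix is estimated at the known-trace rate.

Several questions remain open. We do not know whether the term $\log(mn)/n$ in Theorem 3.1 is necessary when $m\gg n$ and $B$ is unstructured. The power of $d$ depends on $M$ and has not been optimized. The case $n\asymp m$ with neither factor sparse is not covered. Finally, the estimators use the symmetric square root in (1), and other factorizations would need their own version of Proposition 2.1.
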